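\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=0.80in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\noindent {\bf\large A short proof of the Li--Miao large deviation theorem}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $0<p<2$, and let $S_n$ be the sum of $n$ independent copies of a random variable $X$ with values in a real separable Banach space. Li and Miao (2020) proved that if $S_n/n^{1/p}\to 0$ in probability, then, for every $s>0$,
\[
\limsup_{n\to\infty}\frac{\log \PP(\|S_n\|>sn^{1/p})}{\log n}
=1+\frac1p\limsup_{x\to\infty}\frac{\log\PP(\|X\|>x)}{\log x},
\]
and the same identity holds with $\liminf$ on both sides. We give a short, self-contained proof of this theorem in full generality. The lower bound comes from one application of the Cauchy--Schwarz inequality. The upper bound comes from comparing $\|S_n\|$ with an independent copy of itself, by an induction on the number of summands. The summands are neither centered nor symmetrized, and no maximal inequality, martingale, or estimate of an expected norm is needed.

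\vskip 0.3cm

\noindent {\bf Keywords}~~Weak law of large numbers $\cdot$ Large deviations $\cdot$ Heavy tails $\cdot$ Banach space valued random variables

\vskip 0.3cm

\noindent {\bf Mathematics Subject Classification (2020)}~~Primary 60F10 $\cdot$ Secondary 60B12 $\cdot$ 60G50

\vskip 0.3cm

\noindent {\bf Running Head}:~~A short proof of a large deviation theorem

\section{Introduction}

In what follows, $(\mathbf{B},\|\cdot\|)$ is a real separable Banach space and $\{X,X_n;~n\ge1\}$ is a sequence of independent and identically distributed (i.i.d.) Borel random variables in $\mathbf{B}$. We write $S_0=0$ and $S_n=X_1+\cdots+X_n$, and we use $\rightarrow_{\PP}$ for convergence in probability.

Let $0<p<2$. On the real line, the Kolmogorov--Feller weak law of large numbers (WLLN) states that $S_n/n^{1/p}\rightarrow_{\PP}0$ if and only if
\begin{equation}\label{KF}
n\PP(|X|>n^{1/p})\to0\quad\mbox{and, in addition,}\quad
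\begin{cases}
\EE\big(XI(|X|\le n)\big)\to0 & \mbox{if } p=1,\\
\EE X=0 & \mbox{if } 1<p<2;
\end{cases}
\end{equation}
see, e.g., Kallenberg (2021, Theorem 6.17). For $p\ge1$, the validity of such a criterion in $\mathbf{B}$ depends on the geometry of the space (Marcus and Woyczy\'nski (1979)). In a general space it is therefore natural to take the WLLN itself as the hypothesis, and to ask how fast $\PP(\|S_n\|>sn^{1/p})$ tends to zero.

For real summands with a finite moment generating function, the theorem of Cram\'er (1938) and Chernoff (1952) describes the deviations of $S_n/n$ on an exponential scale. For heavy tails the relevant scale is polynomial. Gantert (2000) obtained bounds on this scale for non-negative summands, and Hu and Nyrhinen (2004) expressed the exact exponents through the indices
\begin{equation}\label{alpha}
\bar\alpha=-\limsup_{x\to\infty}\frac{\log\PP(X>x)}{\log x},\qquad
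\underline\alpha=-\liminf_{x\to\infty}\frac{\log\PP(X>x)}{\log x}.
\end{equation}

\begin{theorem}
{\rm (Hu and Nyrhinen (2004))} Suppose that $X\ge0$, $0<\bar\alpha<\infty$ and $x>\max\{1,1/\bar\alpha\}$. Then the upper limit of $\log\PP(S_n>n^x)/\log n$ is $1-\bar\alpha x$. If also $\underline\alpha<\infty$, the lower limit is $1-\underline\alpha x$.
\end{theorem}

Li and Miao (2020) extended this result to every $\mathbf{B}$ and every $0<p<2$, assuming only the WLLN; see Theorem \ref{main} below. Their proof first reduces the problem to symmetric summands and obtains the lower bound from L\'evy's inequality. For the upper bound they truncate the summands, bound the expected norm of the truncated sum by an inequality of Ledoux and Talagrand (1991), and bound the variance of that norm by an inequality of de Acosta (1981). They then improve the resulting polynomial estimate by an iterated form of the inequality of Hoffmann-J{\o}rgensen (1974). Exponential inequalities for norms of sums are also available, from Yurinskii (1974) to the Fuk--Nagaev inequality of Einmahl and Li (2008). These bound the deviation of the norm from its expectation, which must then be estimated separately.

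The purpose of this note is to prove the theorem without any of these results. We keep from Li and Miao the truncation at $n^{1/q}$, with $q\searrow p$. The simplification starts from the observation that, for an independent copy $S_n'$ of $S_n$,
\[
\PP(\|S_n\|>t)\,\PP(\|S_n\|\le t/2)\le\PP\big(\|S_n\|-\|S_n'\|>t/2\big).
\]
For $t=sn^{1/p}$, the WLLN says precisely that the second factor on the left tends to one, so no expected norm has to be estimated. After truncation, the exponential moment of the difference on the right is bounded by a short induction.

Section 2 contains the statements. Three elementary lemmas are proved in Section 3, where their origins are indicated, and the theorems are deduced in Section 4.

\section{Statement of the main results}

Put $G(x)=\PP(\|X\|>x)$ and, with the convention $\log0=-\infty$,
\[
\bar\beta=-\limsup_{x\to\infty}\frac{\log G(x)}{\log x},\qquad
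\underline\beta=-\liminf_{x\to\infty}\frac{\log G(x)}{\log x}.
\]
Thus $0\le\bar\beta\le\underline\beta\le\infty$, and infinite values are allowed throughout. The substitution $x=e^t$ gives the form of these indices used by Li and Miao (2020). The three theorems of this section are theirs, with the same numbering. The first is the main theorem.

\begin{theorem}\label{main}
Let $0<p<2$, and suppose that
\begin{equation}\label{wlln}
S_n/n^{1/p}\rightarrow_{\PP}0.
\end{equation}
Then, for every $s>0$,
\begin{equation}\label{concl}
\limsup_{n\to\infty}\frac{\log\PP(\|S_n\|>sn^{1/p})}{\log n}=1-\frac{\bar\beta}{p},
\qquad
\liminf_{n\to\infty}\frac{\log\PP(\|S_n\|>sn^{1/p})}{\log n}=1-\frac{\underline\beta}{p}.
\end{equation}
In particular, the limit exists and equals $1-\hat\beta/p$ if and only if $\bar\beta=\underline\beta=\hat\beta$.
\end{theorem}

The other two theorems concern the real line.

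\begin{theorem}\label{real}
Let $0<p<2$. If $X$ is real-valued and satisfies \eqref{KF}, then the conclusions of Theorem \ref{main} hold with $\|\cdot\|=|\cdot|$.
\end{theorem}

\begin{remark}
For $p=1$, Li and Miao display \eqref{KF} as the single condition $\EE(XI(|X|\le n))+n\PP(|X|>n)\to0$. This has to be understood as in \eqref{KF}, with each term tending to zero. Indeed, if $U$ is uniform on $(0,1)$ and $X=-\max\{1,(2U)^{-2}\}$, the two terms are $-\sqrt n/2$ and $\sqrt n/2$, whereas $\bar\beta=1/2$ makes \eqref{concl} impossible.
\end{remark}

\begin{theorem}\label{pos}
Let $0<p<2$, $X\ge0$ and $n\PP(X>n^{1/p})\to0$. If $p<1$, put $\mu=0$. If $p\ge1$, assume that $\mu=\EE X\in(0,\infty)$. Then, for every $s>0$, the sequence
\[
\frac{\log\PP(S_n>n\mu+sn^{1/p})}{\log n}
\]
has upper limit $1-\bar\alpha/p$ and lower limit $1-\underline\alpha/p$, where $\bar\alpha$ and $\underline\alpha$ are given by \eqref{alpha}. In particular, it has the limit $1-\hat\alpha/p$ if and only if $\bar\alpha=\underline\alpha=\hat\alpha$.
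\end{theorem}

\section{Preliminary lemmas}

Let $\mathcal{L}$ be the class of functions $f:\mathbf{B}\to\mathbb{R}$ such that $|f(x)-f(x')|\le\|x-x'\|$ for all $x,x'$. The norm belongs to $\mathcal{L}$.

The first lemma is the familiar ``one big jump'' bound. A version based on Bonferroni's inequality appears, for example, in Kopp and Molchanov (2013). We use the second moment argument of Chung and Erd\H{o}s (1952) instead, so that $u$ need not be known to be small in advance.

\begin{lemma}\label{jump}
Let $f\in\mathcal{L}$, $t>0$, $n\ge1$ and $u=n\PP(f(X)>2t)$. Then
\[
\PP(f(S_n)>t)\ge\frac{u}{1+u}\,\PP(\|S_{n-1}\|\le t)^2.
\]
\end{lemma}

\noindent{\it Proof}~~We may assume $u>0$. Let $A=\{f(S_n)>t\}$ and $N=\sum_{k=1}^nI(f(X_k)>2t)$, so that $\EE N^2\le u+u^2$. For each $k$, the events $\{f(X_k)>2t\}$ and $\{\|S_n-X_k\|\le t\}$ are independent, and together they imply $A$. Summing over $k$ and applying the Cauchy--Schwarz inequality, we get
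\[
u\,\PP(\|S_{n-1}\|\le t)\le\EE(NI_A)\le\sqrt{(u+u^2)\PP(A)}.
\]
Squaring gives the assertion.~~$\Box$

\vskip 0.3cm

The second lemma uses known ideas from concentration of measure. Inductions of this kind are used for products of two exponential integrals by Maurey (1991), and for Laplace functionals in Ledoux (2001, Chapter 1). The step with the hyperbolic cosine can be found in Kontorovich (2013).

\begin{lemma}\label{product}
Let $\{V_k;~k\ge1\}$ be i.i.d.\ in $\mathbf{B}$ with $\|V_k\|\le1$. Put $T_n=V_1+\cdots+V_n$ and $K=1+4\EE\|V_1\|^2$. Then, for all $n\ge0$ and $f\in\mathcal{L}$,
\[
\EE e^{f(T_n)}\,\EE e^{-f(T_n)}\le K^n.
\]
\end{lemma}

\noindent{\it Proof}~~The case $n=0$, where $T_0=0$, is trivial. Suppose that the bound holds for some $n$ and all functions in $\mathcal{L}$. Given $f\in\mathcal{L}$, put $g(x)=\log\EE e^{f(x+T_n)}$. Since $f(x+T_n)\le f(x'+T_n)+\|x-x'\|$, we have $g\in\mathcal{L}$. The induction hypothesis, applied to $f(x+\cdot)$, gives $\EE e^{-f(x+T_n)}\le K^ne^{-g(x)}$. Integrating $x$ against the law of $V_{n+1}$, we obtain
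\[
\EE e^{f(T_{n+1})}\,\EE e^{-f(T_{n+1})}\le K^n\,\EE e^{g(V_1)}\,\EE e^{-g(V_2)}=K^n\,\EE e^{D},
\qquad D=g(V_1)-g(V_2).
\]
The real random variable $D$ is symmetric, and $|D|\le\|V_1\|+\|V_2\|\le2$. As $\cosh z\le1+z^2$ for $|z|\le2$, it follows that $\EE e^D=\EE\cosh D\le1+\EE D^2\le K$.~~$\Box$

\vskip 0.3cm

The last lemma records the routine fact that $\bar\beta$ and $\underline\beta$ can be read off along a power of $n$.

\begin{lemma}\label{index}
For $c,r>0$, the sequence $\log\big(nG(cn^{1/r})\big)/\log n$ has upper limit $1-\bar\beta/r$ and lower limit $1-\underline\beta/r$.
\end{lemma}

\noindent{\it Proof}~~Put $x_n=cn^{1/r}$. Since $\log G$ is non-positive and non-increasing,
\[
\frac{\log G(x_{n+1})}{\log x_n}\le\frac{\log G(x)}{\log x}\le\frac{\log G(x_n)}{\log x_{n+1}}
\qquad\mbox{if } 1<x_n\le x\le x_{n+1}.
\]
Because $\log x_n\sim\log x_{n+1}\sim(\log n)/r$, both outer sequences have the same upper and lower limits as $r\log G(x_n)/\log n$. These limits are therefore $-\bar\beta$ and $-\underline\beta$.~~$\Box$

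\section{Proofs of the main results}

{\it Proof of Theorem \ref{main}}~~Fix $s>0$ and write $t=sn^{1/p}$.

\vskip 0.2cm

{\it Lower bound.} Apply Lemma \ref{jump} with $f=\|\cdot\|$. By \eqref{wlln}, $\PP(\|S_n\|>t)\to0$ and $\PP(\|S_{n-1}\|\le t)\to1$. The lemma thus forces $nG(2t)\to0$, and then gives
\begin{equation}\label{lower}
\PP(\|S_n\|>t)\ge\tfrac12\,nG(2sn^{1/p})\qquad\mbox{for all large } n.
\end{equation}
The case $s=1/2$ shows that $nG(n^{1/p})\to0$. Since $G$ is monotone, $x^pG(x)$ is bounded on $(0,\infty)$. As $p<2$, there is consequently a constant $C$ such that
\begin{equation}\label{second}
\EE\big(\|X\|^2I(\|X\|\le y)\big)\le\int_0^y2xG(x)\,dx\le Cy^{2-p}\qquad\mbox{for all } y>0.
\end{equation}

{\it Upper bound.} Fix $q>p$. For a given $n$, put
\[
y=n^{1/q},\qquad b=\sqrt{ny^{2-p}},\qquad V_k=b^{-1}X_kI(\|X_k\|\le y),\qquad T_n=V_1+\cdots+V_n.
\]
Since $y^p\le n$, we have $y\le b$ and hence $\|V_k\|\le1$. By \eqref{second}, $n\EE\|V_1\|^2\le C$. Let $(S_n',T_n')$ be an independent copy of $(S_n,T_n)$. Lemma \ref{product} gives
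\[
\EE e^{\|T_n\|-\|T_n'\|}\le(1+4C/n)^n\le e^{4C}.
\]
Outside an event of probability at most $2nG(y)$, we have $S_n=bT_n$ and $S_n'=bT_n'$. So, by Markov's inequality,
\[
\PP(\|S_n\|>t)\,\PP(\|S_n\|\le t/2)\le\PP\big(\|S_n\|-\|S_n'\|>t/2\big)\le2nG(y)+e^{4C-t/(2b)}.
\]
Here $t/b=sn^{\tau}$ with $\tau=(1-p/2)(1/p-1/q)>0$, and $\PP(\|S_n\|\le t/2)\to1$ by \eqref{wlln}. Thus
\begin{equation}\label{upper}
\PP(\|S_n\|>t)\le4nG(n^{1/q})+2e^{4C-sn^{\tau}/2}\qquad\mbox{for all large } n.
\end{equation}

{\it Conclusion.} Take logarithms in \eqref{lower} and \eqref{upper} and divide by $\log n$. The last term of \eqref{upper} is $O(n^{-M})$ for every $M$, so it affects neither the upper nor the lower limit. By Lemma \ref{index},
\[
1-\frac{\bar\beta}{p}\le\limsup_{n\to\infty}\frac{\log\PP(\|S_n\|>t)}{\log n}\le1-\frac{\bar\beta}{q},
\qquad
1-\frac{\underline\beta}{p}\le\liminf_{n\to\infty}\frac{\log\PP(\|S_n\|>t)}{\log n}\le1-\frac{\underline\beta}{q}.
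\]
Letting $q\searrow p$ proves \eqref{concl}, and the last assertion of the theorem is then immediate.~~$\Box$

\vskip 0.3cm

{\it Proof of Theorem \ref{real}}~~By the Kolmogorov--Feller WLLN, \eqref{KF} implies \eqref{wlln}, so Theorem \ref{main} applies.~~$\Box$

\vskip 0.3cm

{\it Proof of Theorem \ref{pos}}~~Put $Y=X-\mu$. Since $X\ge0$,
\[
\PP(X>2x)\le\PP(Y>x)=\PP(|Y|>x)\le\PP(X>x)\qquad\mbox{for } x>\mu.
\]
Hence the indices $\bar\beta$ and $\underline\beta$ of $Y$ are $\bar\alpha$ and $\underline\alpha$. Moreover, $Y$ satisfies \eqref{KF}; for $p=1$ this uses $\EE Y=0$ and dominated convergence. Therefore $(S_n-n\mu)/n^{1/p}\rightarrow_{\PP}0$. With $t=sn^{1/p}$, the proof of \eqref{lower} shows that $n\PP(|Y|>2t)\to0$. Lemma \ref{jump}, applied to $Y$ with $f(x)=x$, now gives, for all large $n$,
\[
\tfrac12\,n\PP(|Y|>2t)\le\PP(S_n-n\mu>t)\le\PP(|S_n-n\mu|>t).
\]
Apply Lemma \ref{index} to the left side and Theorem \ref{main} to the right side. After taking logarithms and dividing by $\log n$, both have upper limit $1-\bar\alpha/p$ and lower limit $1-\underline\alpha/p$.~~$\Box$

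\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. {\bf 23}, 493--507 (1952).

\item Chung, K. L., Erd\H{o}s, P.: On the application of the Borel--Cantelli lemma. Trans. Amer. Math. Soc. {\bf 72}, 179--186 (1952).

\item Cram\'er, H.: Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. {\bf 736}, 5--23 (1938).

\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf 360}, 6677--6693 (2008).

\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113--118 (2000).

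\item Hoffmann-J{\o}rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. {\bf 52}, 159--186 (1974).

\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761--768 (2004).

\item Kallenberg, O.: Foundations of Modern Probability, 3rd ed. Springer, Cham (2021).

\item Kontorovich, A.: Concentration in unbounded metric spaces and algorithmic stability. arXiv:1309.1007 (2013).

\item Kopp, C., Molchanov, I.: Large deviations for heavy-tailed random elements in convex cones. arXiv:1305.6222 (2013).

\item Ledoux, M.: The Concentration of Measure Phenomenon. Mathematical Surveys and Monographs {\bf 89}, American Mathematical Society, Providence (2001).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).

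\item Marcus, M. B., Woyczy\'nski, W. A.: Stable measures and central limit theorems in spaces of stable type. Trans. Amer. Math. Soc. {\bf 251}, 71--102 (1979).

\item Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. {\bf 1}, 188--197 (1991).

\item Yurinskii, V. V.: Exponential bounds for large deviations. Theory Probab. Appl. {\bf 19}, 154--155 (1974).

\end{enumerate}

\end{document}
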